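# Memorization builds or blocks the attention circuit for in-context learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on finitely many tasks can memorize them or acquire in-context learning (ICL). A leading account of this choice is a race between independent sub-circuits, in which memorization matters only through the loss it removes. We prove that memorization also acts on attention directly, and that for long contexts this action can decide the outcome. We solve the gradient flow of a one-layer softmax transformer on in-context classification, up to the moment ICL is acquired. The full query-key matrix, the full value matrix and an infinitely wide bilinear MLP are trained together. The number of items $K$ and the context length $N$ exceed fixed powers of the dimension $D$.

As the MLP begins to fit the random labels, it writes the transpose of the value matrix into the query-key matrix. If the value matrix has positive normalized trace, this builds the matching circuit. ICL then appears within time $O(\sqrt{DK\log K})$ however long the context is, whereas highly diverse data require time of order $\sqrt D\,N$. If the trace is negative, memorization suppresses the circuit, and there is a sharp task diversity threshold $K^*\propto N^2$ with an explicit constant. Both effects occur while memorization has removed a vanishing fraction of the loss.

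## 1 Introduction

Transformers can learn to answer a query using examples in their context. Whether they do so depends on the diversity of the training data. Networks trained on few tasks store the answers in their weights, and networks trained on many tasks acquire ICL (Chan et al., 2022; Kirsch et al., 2022; Raventós et al., 2023).

Nguyen & Reddy (2024) explained this transition by learning kinetics. Their *independence ansatz* replaces the transformer by the sum of an MLP that memorizes and a two-parameter attention head that generalizes. In this minimal model, ICL is acquired at the time $t$ for which

$$\int_0^t 2c_1(s)\,ds=t_0. \tag{1}$$

Here $t_0$ is the time the head needs on its own, and $c_1$ is the MLP's mean probability of error, which decreases from $1/2$. Two conclusions follow. Memorization can only delay ICL, and it has no effect until it removes a substantial part of the loss. Nguyen and Reddy emphasize that their model is not derived from the transformer. They also leave open what happens when the context is long compared with the dimension.

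Later work has largely supported the picture of a race. Gibson et al. (2026) find kinetic competition in two-layer transformers. Musat et al. (2026) identify invariant manifolds of attention models with fixed value maps, on which in-weights learning deprives ICL of gradient. Task diversity has also been analyzed in several solvable models (Lu et al., 2025; Bai & Huang, 2026; Cagnetta & Christensen, 2026).

There are signs of cooperation as well. Singh et al. (2025) observe that competing strategies share sub-circuits. Zucchet et al. (2025) and Liu et al. (2026) show that repeated data can speed up learning by enlarging weights that multiply the gradient of the true task. In the latter work, random labels suffice. The mechanism studied here does not use the gradient of the ICL task. It supplies the direction of the matching circuit by itself, with either sign.

**Contributions and outline.** We analyze the architecture in which the MLP reads the output of the attention head, with no constraint on either attention matrix during training. Theorem 1 gives the trajectory of the network. Theorem 2 shows that the correct acquisition criterion for long contexts is

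$$\int_0^t e^{\gamma m(s)}\,ds=t_0, \tag{2}$$

where $\gamma$ is the normalized trace of the initial value matrix and $m(s)\asymp s^2/(DK)$ is explicit. Both conclusions drawn from (1) therefore fail in this transformer. Section 4 derives the resulting acceleration and threshold, and recovers the predicted linear dependence on context length when $K\gg N^2$. The theorems are proved in the Appendix.

## 2 Task formulation

**Data.** Let $e$ be the last basis vector of $\mathbb R^{D+1}$, and let $\Pi=I-ee^T$. The dataset consists of $K$ independent items $x_i\sim\mathcal N(0,\Pi/D)$ with independent uniform labels $\ell_i=\pm1$. The tokens are $h_i=x_i+\ell_i e/\sqrt D$, so all coordinates have the same variance.

As in Nguyen & Reddy (2024), a context has $N$ tokens drawn uniformly with replacement, and the target is one of them with its label removed. Equivalently, we draw independent uniform indices $i=J_1,J_2,\dots,J_N$ and ask for $\ell_i$.

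**Network.** The logit is $f(u)$, where

$$u=x_i+V\sum_{a=1}^N p_a h_{J_a},\qquad p_a=\frac{\exp(h_{J_a}^TWx_i)}{\sum_{a'}\exp(h_{J_{a'}}^TWx_i)}. \tag{3}$$

Here $W$ is the merged query-key matrix and $V$ is the value matrix. The MLP $f$ is taken in the tangent kernel limit (Jacot et al., 2018), with

$$k(u,u')=\sum_{n=0}^P a_n(u\cdot u')^n,\qquad a_n>0.$$

An MLP with $L$ bilinear gated layers and biases (Shazeer, 2020) has such a kernel with $P=2^L$. Thus $f$ belongs to the Hilbert space $\mathcal H$ of polynomials $f(u)=\sum_{n\le P}f_n\cdot u^{\otimes n}$, with symmetric tensors $f_n$ and norm $\|f\|^2=\sum_n\|f_n\|^2/a_n$.

**Training.** Let $\psi(y)=\log(1+e^{-y})$, and let $\mathcal L=\mathbb E\,\psi(\ell_if(u))$ be the average loss over training sequences. We study

$$\dot f=-\nabla_f\mathcal L,\qquad \dot V=-\nabla_V\mathcal L,\qquad \dot W=-D\,\nabla_W\mathcal L. \tag{4}$$

The factor $D$ corresponds to standard scaled dot-product attention, with unit-variance coordinates and scores divided by $\sqrt D$. Initially,

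$$f=0,\qquad W=W_0,\qquad V=V_c+v_0ee^T.$$

The number $v_0\ne0$ is fixed. The matrices $W_0=\Pi W_0\Pi$ and $V_c=\Pi V_c\Pi$ have bounded operator norm and do not depend on the data, but are otherwise arbitrary. Set

$$\beta_0=\operatorname{tr}W_0/D,\qquad \gamma=\operatorname{tr}V_c/D.$$

**Regime.** We fix the kernel and let $D\to\infty$ with

$$N\ge D^5,\qquad D^{10}\le K\le D^{P/3}. \tag{5}$$

The MLP can then interpolate the dataset, so capacity is never a constraint. Define $N_*$ by $1/N_*=1/N+1/K$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, for $|X|\le D^{o(1)}Y$. Throughout, $T$ is any deterministic horizon with

$$T\lesssim\sqrt D\,\min(N,\sqrt K).$$

**Measuring ICL.** The ICL accuracy is the probability that $\ell f(u)>N_*^{-1/2}$ on a sequence from a fresh dataset of size $K$. The vanishing margin counts near-ties as errors. We let $t_{\rm ICL}$ be the first time this accuracy exceeds $0.95$.

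## 3 Results

### 3.1 A long context turns the head into a layer of the MLP

We first describe the mechanism informally. For Gaussian tokens of covariance $I/D$, the softmax average is linear:

$$\frac{\mathbb E[h\,e^{h\cdot y}]}{\mathbb E[e^{h\cdot y}]}=\frac yD.$$

This fact is familiar from mean-field analyses of attention (Castin et al., 2025; Boursier & Boyer, 2025). With a long context, the MLP therefore receives approximately $(I+VW/D)x$. The tokens unrelated to the target make the head act as an extra linear layer.

Consecutive layers grow together under gradient flow (Du et al., 2018). Here $W$ is driven by $V^T\Gamma$, where $\Gamma$ is the residual-weighted average of $\nabla f(x)x^T$. The trace of $\Gamma$ is the rate of growth of $\frac12\sum_n n\|f_n\|^2/a_n$. Random labels have no preferred direction, so $\Gamma$ should be close to a positive multiple of $\Pi$.

The weights of the MLP grow like $t/\sqrt K$, while its loss falls only by about $t/K$. Hence $W$ changes by order one at $t\asymp\sqrt{DK}$, long before memorization shows in the loss. This change barely alters the input of the MLP. However, it enters the attention on the target's copy through an exponential.

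### 3.2 Memorization writes the value matrix into the query-key matrix

Let $\beta(t)=\operatorname{tr}W(t)/D$, and let $B\sim1+\operatorname{Bin}(N-1,1/K)$ be the number of copies of the target in the context. The idealized attention on these copies and its mean are

$$q_*=\frac{Be^\beta}{Be^\beta+N-B},\qquad Q(\beta)=\mathbb E\,q_*.$$

Define order parameters, starting from $\theta(0)=\alpha(0)=0$, by

$$\dot\theta=\frac{\sqrt{a_1}\,Q(\beta)}{2\sqrt D},\qquad v=v_0\cosh\theta,\qquad b=\sqrt{a_1}\,v_0\sinh\theta,\qquad \dot\alpha=\frac{bv\,Q'(\beta)}{2\sqrt D}. \tag{6}$$

They describe what the network learns from the copies. The head transmits the label with strength $v$, the MLP reads it with strength $b$, and $\alpha$ sharpens the attention. The contribution of memorization is

$$m(t)=\frac{t^2}{8DK}\sum_{n=1}^P na_n\,\varphi\!\left(\frac{n!\,a_nt}{4D^n}\right)^2,\qquad \varphi(s)=\frac{1-e^{-s}}s. \tag{7}$$

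**Theorem 1.** *With probability tending to one over the training set, the following holds at all times $t\le T$ with $|v(t)|\le(\log D)^{2/3}$. In operator norm,*

$$W=W_0+\alpha\Pi+m(t)\,V_c^T+\tilde O(D^{-1/2}),\qquad V=V_c+v\,ee^T+\tilde O(D^{-1/2}). \tag{8}$$

*On a training sequence or a fresh sequence, with probability $1-o(1)$,*

$$f(u)=\ell\,q_*\,\frac{bv}{\sqrt D}+\tilde O(D^{-1}). \tag{9}$$

The term $mV_c^T$ is absent under the independence ansatz. It does not require the context to carry any information. If all copies of the target are masked during training, the same proof gives (8) with $\theta=\alpha=0$. For $\gamma>0$, the head then learns to match items without ever seeing a match.

### 3.3 The time taken to acquire ICL

While the attention on the copies is small, $Q\approx Q'\approx e^\beta/N_*$. Taking the trace in (8) gives

$$\beta\approx\beta_0+\tfrac12v_0^2\sinh^2\theta+\gamma m(t),$$

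so the equation for $\theta$ separates. Put

$$c_0=\int_0^\infty e^{-\frac12v_0^2\sinh^2s}\,ds,\qquad t_0=\frac{2c_0}{\sqrt{a_1}}\,e^{-\beta_0}\sqrt D\,N_*,\qquad I(t)=\int_0^te^{\gamma m(s)}\,ds.$$

**Theorem 2.** *Fix $\delta\in(0,1)$ and let $t\le T$. With probability tending to one:*

1. *If $I(t)\le(1-\delta)t_0$, the ICL accuracy is at most $1/2+o(1)$ throughout $[0,t]$.*
2. *If $I(t)\ge(1+\delta)t_0$, the ICL accuracy is $1-o(1)$ at some time before $t+D$. At that time the head places $1-o(1)$ of its attention on the target's copies, on all but a vanishing fraction of fresh sequences.*

By (9), the logits are still $o(1)$ when this happens. The integrand of (1) is therefore $1+o(1)$, and that criterion would give $t_{\rm ICL}\sim t_0$. The true integrand can be polynomially large or vanishingly small.

## 4 Consequences for the transition

Here $X\sim Y$ means that $X/Y\to1$ in probability. To state simple constants, suppose that $D^{p+\delta}\le\sqrt{DK}\le D^{p+1-\delta}$ for an integer $p$ and a fixed $\delta>0$. Then, uniformly on $[0,T]$,

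$$m(t)=\frac{\Lambda t^2}{8DK}+o(1),\qquad \Lambda=\sum_{n>p}na_n.$$

Each statement below follows by inserting this expression in Theorem 2.

**Independence holds at very high diversity.** Suppose that $K/N^2\to\infty$, or that $\gamma\to0$ and $K/N^2$ is bounded below. Then $\gamma m=o(1)$ on $[0,2t_0]$, so

$$t_{\rm ICL}\sim\frac{2c_0}{\sqrt{a_1}}\,e^{-\beta_0}\sqrt D\,N.$$

This proves, for the transformer (3), the linear dependence on $N$ and the exponential dependence on initialization predicted by Nguyen and Reddy.

**Positive trace makes memorization produce ICL.** Suppose that $\gamma$ has a positive limit and $K=o(N^2)$. The equation $I(t)=t_0$ gives $\gamma m(t)\sim\log(N_*/\sqrt K)$, so

$$t_{\rm ICL}\sim\sqrt{\frac{4DK}{\gamma\Lambda}\log\frac{N_*^2}{K}}. \tag{10}$$

Lower diversity makes ICL arrive sooner. At $K=N$, the time is of order $\sqrt{DN\log N}$, compared with $\sqrt D\,N$ at very high diversity.

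This also reverses the predicted winner of the race. By Lemma 1(b), the labels have an interpolant of squared norm $O(K)$. Convexity then shows that the MLP trained alone reaches any fixed positive loss in time $O(K)$. When $K\ll\sqrt D\,N$, this is much shorter than $t_0$, so independent sub-circuits would memorize first. The transformer generalizes first. It does so for every $K$ in (5), however large $N$ is, so the diversity needed for ICL does not keep growing with context length.

**Negative trace creates a sharp threshold.** Suppose that $\gamma$ has a negative limit. Then $I(t)$ saturates at $\sqrt{2\pi DK/(|\gamma|\Lambda)}$, which equals $t_0$ at

$$K^*=\frac{2|\gamma|\Lambda c_0^2}{\pi a_1}\,e^{-2\beta_0}N^2. \tag{11}$$

Let $K/K^*\to\kappa\in(0,\infty)$. If $\kappa>1$, then

$$\frac{t_{\rm ICL}}{t_0}\to2\sqrt{\frac\kappa\pi}\;\operatorname{erf}^{-1}(\kappa^{-1/2}).$$

If $\kappa<1$, ICL is not acquired within any $D^{o(1)}$ multiple of $t_0$. Capacity does not set this threshold, and neither does the loss removed by memorization. Below it, the growth of the MLP drives attention away from the matching token.

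## 5 Conclusion

When an MLP follows an attention head, the two are coupled through the growth of their weights as well as through the loss. For long contexts the first coupling acts much earlier. It can replace the usual route to ICL or close that route, depending on the trace of the value matrix. Both signs occur in proposed designs: He & Hofmann (2024) use identity values, and Trockman & Kolter (2023) initialize the value-output product with a negative diagonal.

Our setting differs from the experiments of Nguyen & Reddy (2024), and the theorems do not contradict those measurements. We use gradient flow, an infinitely wide bilinear MLP, a merged query-key matrix, and labels on the scale of one item coordinate. We omit layer normalization and the target's attention to itself. The exponents in (5) come from the proof and are not optimized.

We do not follow training after acquisition or beyond the horizon $T$. The informal argument of Section 3.1 suggests that the coupling persists for ReLU networks, and that normalizing the input of the MLP removes it to leading order. Neither statement is proved here.

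## A Appendix

We compare the MLP with an explicit function $g$ that has large norm but small values (A.2). We split the loss into a part without the target's copies (A.3) and the correction due to those copies (A.4). A continuity argument then controls all errors (A.5).

### A.1 Notation and typical datasets

Constants $C$ depend only on the kernel, $v_0$, and the bound on the initial matrices. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Tensors carry the Euclidean norm. We write $(\cdot,\cdot)$ for the inner product of $\mathcal H$ and $k_x=k(x,\cdot)$. Averages over $i\le K$ are denoted $\langle\cdot\rangle$, and $|X|_4=\langle|X|^4\rangle^{1/4}$.

All polynomials have bounded degree. The *coefficient norm* of a polynomial is the Euclidean norm of its coefficient tensors. Put $\|f\|_\infty=\sup_{|u|\le1}|f(u)|\le C\|f\|$. Restricting to lines and polarizing shows that every derivative of $f$, as a multilinear form, is $\lesssim\|f\|_\infty$ at points with $|u|\lesssim1$.

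Directions $\phi,Y,Z$ for the parameters $f,V,W$ are *admissible* if

$$\|\phi\|\le1,\qquad \|Y\|_F\le1,\qquad Z=Z\Pi,\quad \|Z\|_F\le1,\quad|\operatorname{tr}Z|\le1.$$

The identity $W=W\Pi$ is preserved by the flow. For $E=E\Pi$, let $\|E\|_*$ be the supremum of $\operatorname{tr}(Z^TE)$ over admissible $Z$. Then $\|E\|\le\|E\|_*\le\|E\|_F$. The traceless part $E'=E-(\operatorname{tr}E/D)\Pi$ satisfies $\|E'\|_F\le\|E\|_*$.

By Gaussian concentration and Chebyshev's inequality, with probability tending to one,

$$|x_j^TLx_i-\delta_{ij}\operatorname{tr}L/D|\lesssim D^{-1/2}\quad\text{for all }i,j\text{ and }L\in\{\Pi,W_0,V_c^T\}, \tag{12}$$

$$\|\langle h^{\otimes n}\rangle-\mathbb Eh^{\otimes n}\|+\|\langle\ell x^{\otimes n}\rangle\|\lesssim K^{-1/2}\quad\text{for }n\text{ up to any fixed bound}. \tag{13}$$

We assume both from now on.

**Lemma 1.** *(a) For every polynomial $\pi$ of coefficient norm at most one and every admissible $Z$,*

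$$|\langle\ell\pi(x)\rangle|\lesssim K^{-1/2},\qquad |\pi(x)-\pi(0)|_4+|Zx|_4\le CD^{-1/2},\qquad |x^TZx|_4\le C/D.$$

*(b) Every $y\in\mathbb R^K$ has an interpolant in $\mathcal H$ of norm at most $C|y|$. There is a linear map $\mathcal I$ from polynomials to $\mathcal H$, of norm at most $C$, that preserves the values at $x_1,\dots,x_K$.*

*Proof.* The first bound is (13). For a unit tensor $\pi_n$, Wick's formula gives $\mathbb E(\pi_n\cdot x^{\otimes n})^2\le CD^{-\lceil n/2\rceil}$. It also gives $\mathbb E|Zx|^2\le1/D$ and $\mathbb E(x^TZx)^2\le3/D^2$. The $L^2$ and $L^4$ norms of Gaussian polynomials of bounded degree are comparable. By (13), the empirical fourth moments differ from the Gaussian ones by $\tilde O(D^{-5})$. This proves (a).

For fixed $n\ge P$, the matrix $[(x_i\cdot x_j)^n]$ has diagonal $1+o(1)$ and off-diagonal row sums $\lesssim KD^{-P/2}\le D^{-P/6}$. It is therefore $I+o(1)$ in operator norm. Taking $n=P$ gives the interpolant. Taking $n>P$ shows that the vector of values of a degree-$n$ term has norm at most twice its coefficient norm. Let $\mathcal I$ keep the terms of degree at most $P$ and interpolate the others. ∎

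### A.2 The MLP fits random labels isotropically

Flatten $f_n$ into a matrix with $D+1$ rows, and let $[f]$ be the block row with blocks $\sqrt{n/a_n}\,f_n$ for $1\le n\le P$. Define $\Gamma(f,f')=[f][f']^T$. Then $\|[f]\|_F\le\sqrt P\|f\|$. Expanding the kernel gives, for any weights $\rho_i$,

$$\Gamma(f,\langle\rho k_x\rangle)=\langle\rho\,\nabla f(x)x^T\rangle. \tag{14}$$

Let $\Sigma=\mathbb E\,k_x\otimes k_x$ and $\hat\Sigma=\langle k_x\otimes k_x\rangle$. By (13), $\|\hat\Sigma-\Sigma\|_F\lesssim K^{-1/2}$. Define

$$S=\tfrac t2\varphi(t\Sigma/4),\qquad g=S\langle\ell k_x\rangle,\qquad \bar m=\frac1{2D}\mathbb E\operatorname{tr}\Gamma(g,g),$$

where the last expectation is over the dataset. Thus $\dot g=\frac12\langle\ell k_x\rangle-\frac14\Sigma g$ and $|\dot{\bar m}|\le Ct/(DK)$.

**Lemma 2.** *On $[0,T]$ we have $\bar m=m+\tilde O(D^{-1/2})$. With probability tending to one, uniformly on $[0,T]$:*

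- *(a) $\|\dot g\|\lesssim K^{-1/2}$ and $\|g\|\lesssim\sqrt D$;*
- *(b) $\max_i|g(x_i)|\lesssim D^{1/2}K^{-1/4}$ and $\int_0^T\|\dot g\|_\infty\lesssim D^{-3/2}$;*
- *(c) $\|(\hat\Sigma-\Sigma)g\|+\|\Gamma(g,\dot g)-\dot{\bar m}\Pi\|_F\lesssim D^{3/2}K^{-3/4}$;*
- *(d) $\|[g]\|\lesssim1$ and $\int_0^T\|[\dot g]\|\lesssim1$.*

*Proof.* Part (a) follows from (13). For the rest, condition on the items and write $g=X\boldsymbol\ell$, where $\boldsymbol\ell$ is the vector of labels. Then $XX^*=S\hat\Sigma S/K$ and $\dot X\dot X^*=\dot S\hat\Sigma\dot S/K$. Since $\|S\Sigma S\|\le t$ and $\|\dot S\Sigma\dot S\|\le1/t$,

$$\|X\|\lesssim D^{1/2}K^{-1/4},\qquad \|\dot X\|_F\lesssim K^{-1/2},\qquad \|\dot X\|\lesssim K^{-1/2}(t^{-1/2}+K^{-1/4}).$$

The concentration bounds below fail with probability smaller than any power of $D$. A grid of polynomial size makes them uniform in time.

Hoeffding's inequality gives $|g(x_i)|\lesssim\|X\|$. Applied on a net of the unit ball with $e^{O(D\log D)}$ points, it gives

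$$\|\dot g\|_\infty\lesssim\sqrt{D/K}\,(t^{-1/2}+K^{-1/4}).$$

The integral of this bound is $\lesssim DK^{-1/4}\le D^{-3/2}$, proving (b).

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that

$$\Pr\big(|\boldsymbol\ell^TL\boldsymbol\ell-\operatorname{tr}L|>s\|L\|_F\big)\le2e^{-cs}\qquad(s\ge1).$$

It gives $\|(\hat\Sigma-\Sigma)g\|\lesssim K^{-1/2}\|X\|$. It also places each entry of $\Gamma(g,\dot g)$ within $\tilde O(\|X\|\|\dot X\|_F)$ of its conditional mean, the corresponding entry of $K^{-1}\langle\Gamma(Sk_x,\dot Sk_x)\rangle$.

This mean is an average over independent items, so each of its entries is within $\tilde O(TK^{-3/2})$ of its expectation. The expected matrix is supported on the item coordinates and is rotation invariant. It therefore equals $\dot{\bar m}\Pi$. Summing the squared errors over the $O(D^2)$ entries proves (c).

Integrating (c) gives $[g][g]^T=2\bar m\Pi+\tilde O(D^{-1/2})$, so $\|[g]\|\lesssim1$. The same concentration argument applied to $\Gamma(\dot g,\dot g)$ gives

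$$\|[\dot g]\|^2\lesssim\frac1{DK}+\frac DK\big(t^{-1/2}+K^{-1/4}\big).$$

This is $\lesssim1/(DK)$ for $t\ge D^4$. Using (a) for $t<D^4$ proves (d).

It remains to compute $\bar m$. We use the harmonic decomposition that is standard for kernel dynamics (see Ghosh et al., 2022). If $\mathcal N$ multiplies terms of degree $n$ by $n$, then

$$\bar m=\frac{t^2}{8DK}\operatorname{tr}\big(\mathcal N\,\Sigma\,\varphi(t\Sigma/4)^2\big).$$

Decompose polynomials in $x$ into terms $|x|^{2j}H$, with $H$ harmonic and homogeneous of degree $n$. By Schur's lemma, $\Sigma$ acts through matrices $\Sigma^{(n)}$ indexed by $j$, each with multiplicity $(1+O(1/D))D^n/n!$. Wick's formula gives $\Sigma^{(n)}_{00}=n!\,a_nD^{-n}$.

Since $\operatorname{tr}\Sigma=\sum_na_n+O(1/D)$, the other diagonal entries are $O(D^{-n-1})$. By positivity, $D^n\Sigma^{(n)}$ is within $O(D^{-1/2})$ of $\operatorname{diag}(n!\,a_n,0,\dots,0)$. The function $c\mapsto c\,\varphi(sc)^2$ is Lipschitz on $[0,\infty)$, uniformly in $s\ge0$. Substitution gives (7) with error $O(D^{-1/2})\,t^2/(DK)$. ∎

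### A.3 The head without the target's copies

Write $x,h,\ell$ for the target's item, token and label, and $J=(J_2,\dots,J_N)$. For a distribution $\nu$ of tokens, put

$$M_\nu(y)=\nabla_y\log\int e^{h'\cdot y}\,\nu(dh').$$

Its Taylor coefficients are the cumulant tensors of $\nu$, up to factorials. Let $\nu_J$ be the empirical distribution of $h_{J_2},\dots,h_{J_N}$. Let $\nu_-$ be the same distribution with the copies of the target removed, and set $M_{\nu_-}=0$ if nothing remains. If $q$ is the total attention on the copies, then

$$u=x+V\big(qh+(1-q)M_{\nu_-}(Wx)\big).$$

Let $M_J$ be the Taylor polynomial of $M_{\nu_J}$ at zero of degree $2P$. Define

$$M=M_J(Wx),\qquad \Delta=V(h-M),\qquad u_s=x+VM+s\Delta,$$

$$\mathcal L_0=\mathbb E\,\psi(\ell f(u_0)),\qquad \mathcal L_1=\mathbb E\,\psi(\ell f(u_q))-\mathcal L_0.$$

The function $x\mapsto\mathbb E_Jf(u_0)$ is a polynomial. With $A=I+VW/D$, define operators on $\mathcal H$ by

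$$Uf=\mathcal I\big[\mathbb E_Jf(u_0)-f(Ax)\big],\qquad Rf=f\circ A+Uf.$$

Then $F=Rf$ satisfies $F(x_i)=\mathbb E_Jf(u_0)$ for every $i$ and all parameter values.

Let $\lambda\in\mathcal H$ be the function $u\mapsto e\cdot u$. Define errors $E,G,z$, which vanish initially, by

$$W=W_0+\alpha\Pi+\bar mV_c^T+E,\qquad V=V_c+v\,ee^T+G,\qquad F=g+b\lambda+z.$$

Until the end of A.5 we work on the maximal initial time interval on which

$$t\le T,\qquad |v|\le(\log D)^{2/3},\qquad \int_0^t\big(\|\dot z\|+\|\hat\Sigma z\|+\|\dot G\|_F+\|\dot E\|_*\big)\le D^{-1/4}. \tag{H}$$

We have $\dot\alpha=(Q'/Q)\,v\dot v$ and $0\le Q'\le Q$. Hence $V$ and $W$ have size and total variation $\lesssim1$ in operator norm on this interval. Also $\|V\Pi\|\le C$.

Call a context *typical* if $B\lesssim N/N_*$ and the moment tensors of $\nu_J$ of bounded order are within $\tilde O(N^{-1/2})$ of their means. By the Chernoff and bounded-difference inequalities, the other contexts have probability smaller than any power of $D$. The moment deviations are also $O(N^{-1/2})$ in every fixed $L^p$.

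**Lemma 3.** *Under (H):*

*(a) $U$ and its derivatives in $V$ and $W$, along directions of unit operator norm, have norm $\lesssim D^{-5/2}$. For typical contexts, the same holds for $M-Wx/D$.*

*(b) $\|R-I\|\lesssim1/D$, $\|f\|\lesssim\sqrt D$ and $\|f\|_\infty\lesssim1$. Moreover,*

$$f=b\lambda+z'+g\circ A^{-1},\qquad \|z'\|\le2\|z\|+\tilde O(1/D),\qquad \|g\circ A^{-1}\|_\infty\lesssim D^{-3/2}. \tag{15}$$

*(c) The derivatives of $\mathcal L$ and $\mathcal L_0+\mathcal L_1$ in admissible directions differ by $\tilde O(1/K)$.*

*Proof.* The nonzero population cumulants of a token are $I/D$ at order two and constant multiples of $D^{-n/2}e^{\otimes n}$ at even orders $n\ge4$. Cumulants are polynomials in moments. By (13), those of $\nu_J$ therefore differ from the population values by $\tilde O(N_*^{-1/2})$, both for typical contexts and in every fixed $L^p$.

Write $M-Wx/D=\sum_n\Xi_nx^{\otimes n}$, with linear maps $\Xi_n$. Since $|W^Te|=|E^Te|\le D^{-1/4}$,

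$$\|\Xi_n\|+\|\partial\Xi_n\|\lesssim N_*^{-1/2}+D^{-2}|W^Te|^2\lesssim D^{-5/2}.$$

Expand $f(Ax+V\sum_n\Xi_nx^{\otimes n})-f(Ax)$. Every term contains some $\Xi_n$, and operator norms multiply under tensor products. The average over $J$ thus has coefficient norm $\lesssim D^{-5/2}\|f\|$, and so do its parameter derivatives. Lemma 1(b) gives (a).

Since $\|A-I\|\lesssim1/D$, part (a) gives $\|R-I\|\lesssim1/D$ and hence $\|f\|\lesssim\sqrt D$. The identity $f=(F-Uf)\circ A^{-1}$ and Lemma 2(b) give the rest of (b).

For $j\ne i$, (12) and (H) give $|h_j^TWx_i|\lesssim D^{-1/4}$. Thus $M_{\nu_-}$ and its Jacobian, evaluated at $wWx$, are analytic and bounded for complex $|w|\le D^{1/5}$. By Cauchy's estimate, their truncation errors at $w=1$ are at most $CD^{-2P/5}\le C/K$. The distributions $\nu_-$ and $\nu_J$ differ by $(B-1)/(N-1)$ in total variation.

It follows that $M_{\nu_-}(Wx)-M$, $u-u_q$, and their parameter derivatives are $\lesssim(B-1)/N+1/K$. This bound has mean $O(1/K)$. Since $\|f\|_\infty\lesssim1$, part (c) follows. ∎

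Define the residual and the associated element of $\mathcal H$ by

$$\rho(u)=\frac\ell2-\frac12\tanh\frac{f(u)}2,\qquad \mu=\big\langle\mathbb E_J[\rho(u_0)]\,k_x\big\rangle.$$

**Lemma 4.** *Under (H), $-\partial\mathcal L_0=(\mu,\partial F)$ up to an error $\tilde O(1/(ND))$ in admissible $f$ and $V$ directions, and $\tilde O(1/(ND^2))$ in admissible $W$ directions.*

*Proof.* The error is $\langle\operatorname{Cov}_J(\rho(u_0),\partial[f(u_0)])\rangle$. Fix $i$, and take vectors $n_1,\dots,n_j$ of norm $\lesssim1$ that do not depend on $J$. The cumulant of $\nu_J$ evaluated on them is a linear combination, over partitions, of products of sample means of $\prod_{s\in\text{block}}n_s\cdot h'$.

Over the dataset, $|n_s\cdot h'|\lesssim1$ and $|n_s\cdot h'|_4\lesssim D^{-1/2}$. For a block of size one, the sample mean therefore has expectation $\lesssim D^{-1/2}$ and standard deviation $\lesssim(ND)^{-1/2}$. For a larger block, the bounds are $1/D$ and $1/(D\sqrt N)$.

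We may linearize in the moment tensors with $L^2$ error $\tilde O(1/N)$. Hence $n_1\cdot M$ has standard deviation $\lesssim(ND)^{-1/2}$. The quantity $n_1\cdot\nabla M_J(Wx)\,n_2$ involves only cumulants of order at least two. It has mean $\lesssim1/D$ and standard deviation $\lesssim1/(D\sqrt N)$.

Now linearize in $M$ and $\nabla M_J$, using $\|f\|_\infty\lesssim1$. The standard deviations of $f(u_0)$, $\phi(u_0)$ and $\nabla f(u_0)\cdot YM$ are $\lesssim(ND)^{-1/2}$. The same holds for $\rho(u_0)$, which is a Lipschitz function of $f(u_0)$. The standard deviation of $\nabla f(u_0)\cdot V\nabla M_J(Wx)Zx$ is $\lesssim|Zx|/(D\sqrt N)$. Cauchy–Schwarz and Lemma 1(a) finish the proof. ∎

### A.4 The gradient due to the copies

Put $\epsilon=\|z\|+\|G\|_F$ and $r=1+|b|+|v|$. The symbol $\eta$ denotes a deterministic quantity $\tilde O(D^{-1/2})$ that may grow from line to line. In the first estimate below it matters that $C$ is a constant, because it will be exponentiated.

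**Lemma 5.** *Under (H),*

$$\|\nabla_f\mathcal L_1+\dot b\lambda\|+\|\nabla_V\mathcal L_1+\dot v\,ee^T\|_F\le C\dot\theta\,(r\epsilon+\eta)+1/K,$$

$$\|D\nabla_W\mathcal L_1+\dot\alpha\Pi\|_*\lesssim\dot\theta\,(\epsilon+\eta)+1/K.$$

*Proof.* Atypical contexts are absorbed in the terms $1/K$. Write $O_4(X)$ for a quantity bounded, uniformly over typical contexts and $s\in[0,1]$, by a function of $i$ whose $|\cdot|_4$ norm is at most $CX$. For polynomials in $(s,x)$, we apply Lemma 1(a) to the coefficient of each power of $s$. Terms quadratic in $\epsilon$ are absorbed in $\eta$ by (H).

*Attention on the copies.* The proof of Lemma 3 gives $|M_{\nu_-}(sWx)|\lesssim1/D$. Integrating over $s$ gives $\log\int e^{h'\cdot Wx}d\nu_-=\tilde O(1/D)$. By (12),

$$\log\frac q{1-q}=\log\frac{q_*}{1-q_*}+x^TE'x+\tilde O(D^{-1/2}).$$

Thus $q/q_*$ and $(1-q)/(1-q_*)$ are both $1+O_4(\eta)$. Differentiating the softmax gives

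$$\partial_Zq=q(1-q)\Big(x^TZx+\ell\,e^TZx/\sqrt D+O_4(\eta/D)\Big). \tag{16}$$

*Expansion of the MLP.* We have

$$u_s=(I+sV)x+s\ell Ve/\sqrt D+\tilde O(1/D),\qquad \Delta=Vh+\tilde O(1/D).$$

Let $\|\phi\|\le1$, $\|Y\Pi\|\le C$ and $|Ye|\le Cr$. These conditions allow $Y=V$. Expanding at $(I+sV)x$ gives

$$\sqrt D\,\nabla\phi(u_s)\cdot Yh=\pi_s(x)+\ell\,\nabla\phi(0)\cdot Ye+O_4(\eta), \tag{17}$$

where $\pi_s(x)=\sqrt D\,\nabla\phi((I+sV)x)\cdot Yx=O_4(1)$. Indeed, each omitted term is either uniformly $\tilde O(D^{-1/2})$, or is $\ell$ times a polynomial in $x$ with no constant term and coefficient norm $\lesssim1$.

Apply (17) to $z'/\|z'\|$ and use (15). This gives

$$\begin{aligned}
\rho(u_s)&=\ell/2+O_4(\epsilon+\eta),\\
\sqrt D\,\nabla f(u_s)\cdot Yh&=b\big(\sqrt D\,e^TYx+\ell\,e^TYe\big)+O_4(r\epsilon+\eta),\\
\sqrt D\,\nabla f(u_s)\cdot\Delta&=\ell\,bv+O_4(r\epsilon+\eta).
\end{aligned} \tag{18}$$

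Also $|f(u_s)|\lesssim D^{-1/4}$, while $\nabla f(u_s)-be$ and $\nabla^2f(u_s)$ are $\tilde O(\epsilon+1/D)$. The vector $H_s=\rho(u_s)\nabla f(u_s)$ therefore satisfies

$$H_s=\tfrac12\ell\,b\,e+\tilde O(1)\,O_4(\epsilon+\eta),\qquad \partial_sH_s=\tilde O(1)\,O_4(\epsilon+\eta). \tag{19}$$

In each calculation below we first replace $q$ by $q_*$, which is independent of $i$. We then discard terms of the form $\ell\times(\text{polynomial in }x)$ by Lemma 1(a). Products of errors are bounded by Hölder's inequality.

*The $f$ direction.* Differentiating $-\mathcal L_1=\mathbb E\int_0^q\rho(u_s)\nabla f(u_s)\cdot\Delta\,ds$ gives

$$-\partial_\phi\mathcal L_1=\mathbb E\int_0^q\Big(\rho\,\nabla\phi\cdot\Delta-\tfrac14\operatorname{sech}^2(f/2)\,\phi\,\nabla f\cdot\Delta\Big)\,ds,$$

with all functions evaluated at $u_s$. By (17) and (18), $\sqrt D$ times the integrand equals

$$\tfrac12v\,e\cdot\nabla\phi(0)+\tfrac12\ell\,\pi_s(x)-\tfrac14\ell\,bv\,\phi((I+sV)x),$$

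up to an error of mean size at most $C(r\epsilon+\eta)$. Only the first term survives averaging. Since $e\cdot\nabla\phi(0)=a_1(\phi,\lambda)$, it contributes $\dot b\,(\phi,\lambda)$.

*The $V$ direction.* For both matrix directions,

$$-\partial\mathcal L_1=\mathbb E\big[(H_q-H_0)\cdot\partial u_0+q\,H_q\cdot\partial\Delta+(H_q\cdot\Delta)\,\partial q\big]. \tag{20}$$

In direction $Y$ we have $\partial q=0$, $\partial u_0=\tilde O(1/D)$ and $\partial\Delta=Yh+\tilde O(1/D)$. By (18) and (19), expression (20) equals

$$\frac Q{\sqrt D}\Big(\tfrac12b\,e^TYe+O(r\epsilon+\eta)\Big).$$

Its main term is $\dot v\,e^TYe$.

*The $W$ direction.* In direction $Z$ we have $\partial u_0=-\partial\Delta=VZx/D+\tilde O(D^{-5/2})$. By (19) and Lemma 1(a), the first two terms of (20) contribute $\tilde O(QD^{-3/2}(\epsilon+\eta))$.

The bracket in (16) has $|\cdot|_4$ norm $\lesssim1/D$ and mean $\operatorname{tr}Z/D+O(\eta/D)$. Using (18) and $\mathbb E\,q_*(1-q_*)=Q'$, the third term is

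$$\frac{bv\,Q'}{2D^{3/2}}\operatorname{tr}Z+\tilde O\big(QD^{-3/2}(\epsilon+\eta)\big).$$

Multiplying by $D$ proves the second estimate. ∎

### A.5 Proof of Theorem 1

Call a term *negligible* if the time integral of its norm is $\lesssim D^{-1/2}$, and write $\simeq$ for equality up to negligible terms. We use the $\mathcal H$ norm for functions, $\|\cdot\|_F$ for $V$, and $\|\cdot\|_*$ for $W$. By (5) and the bound on $T$, each of the following sizes is negligible:

$$1/(ND),\qquad D/K,\qquad N^{-3/2},\qquad D^{3/2}K^{-3/4}.$$

**The residual.** Expanding the hyperbolic tangent gives

$$\mu=\tfrac12\langle\ell k_x\rangle-\tfrac14\hat\Sigma F+\tilde O\big(\langle|F(x)|^3\rangle+N^{-3/2}\big).$$

The function $\lambda$ vanishes on the items, and $\langle|z(x)|^3\rangle\le C\|z\|^2\|\hat\Sigma z\|$. Lemma 2 and (H) therefore give

$$\mu\simeq\dot g-\tfrac14\hat\Sigma z,\qquad \int\|\mu\|\lesssim\sqrt D. \tag{21}$$

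Next, expand

$$\Gamma(F,\mu)=\Gamma(g,\dot g)+\Gamma(z,\dot g)+b\,\Gamma(\lambda,\dot g)+\Gamma(F,\mu-\dot g).$$

The last three terms have Frobenius norms at most $C\|z\|\|[\dot g]\|$, $C|b|\|\dot g\|_\infty$ and $C\|[F]\|\|\mu-\dot g\|$, respectively. By Lemma 2(d), $\|[F]\|\lesssim1$. Hence

$$\int\|\Gamma(F,\mu)-\dot{\bar m}\Pi\|_F\lesssim D^{-1/2}+\sup\|z\|+\int\|\hat\Sigma z\|. \tag{22}$$

**The equations of motion.** By (14) and the chain rule, a variation of $A$ gives

$$(\mu,\partial(f\circ A))=\operatorname{tr}\big(\partial A^TA^{-T}\Gamma(f\circ A,\mu)\big).$$

The terms involving $U$ contribute $\tilde O(D^{-2}\|\mu\|)$. This is negligible even after multiplication by $D$. Lemmas 3 and 4 thus give

$$\begin{aligned}
\dot f&\simeq R^*\mu-\nabla_f\mathcal L_1,\\
\dot V&\simeq D^{-1}A^{-T}\Gamma(F,\mu)W^T-\nabla_V\mathcal L_1,\\
\dot W&\simeq V^TA^{-T}\Gamma(F,\mu)-D\nabla_W\mathcal L_1.
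\end{aligned} \tag{23}$$

**The errors $z$ and $G$.** By (22), $\int\|\Gamma(F,\mu)\|_F\lesssim\sqrt D$, so the first term in $\dot V$ is negligible. We also have $\|R-I\|+\int\|\dot R\|\lesssim1/D$ and $\|f\|\lesssim\sqrt D$. Therefore $\dot F\simeq\mu-\nabla_f\mathcal L_1$.

By (21) and Lemma 5,

$$\dot z=-\tfrac14\hat\Sigma z+d,\qquad \|d\|+\|\dot G\|_F\le C\dot\theta\,r\epsilon+(\text{a negligible term}).$$

The operator $\hat\Sigma$ is positive semidefinite, and $\int r\,d\theta\le C(\log D)^{2/3}$. Gronwall's inequality gives

$$\epsilon\lesssim e^{C(\log D)^{2/3}}D^{-1/2}\lesssim D^{-1/2}.$$

Thus $d$ and $\dot G$ are negligible. Since $\|\hat\Sigma e^{-s\hat\Sigma/4}\|\le C/(1+s)$, Duhamel's formula gives

$$\int\|\hat\Sigma z\|\le C\log(2+T)\int\|d\|.$$

So $\hat\Sigma z$ and $\dot z$ are negligible too.

**The error $E$.** The right side of (22) is now $\lesssim D^{-1/2}$. Moreover,

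$$\|V^TA^{-T}\Pi-V_c^T\|_F\lesssim\|G\|_F+\|A^{-1}-I\|_F\lesssim D^{-1/2}.$$

By (23) and Lemma 5, $\dot W\simeq\dot{\bar m}V_c^T+\dot\alpha\Pi$. In other words, $\dot E$ is negligible.

The integral in (H) is therefore $\tilde O(D^{-1/2})$ and cannot reach $D^{-1/4}$. By continuity, (H) holds as long as its first two conditions do. Together with $\bar m=m+\tilde O(D^{-1/2})$, this proves (8).

**The logit.** Use (15), Lemma 1(a), and the expansions of $q$ and $u_s$ in A.4, now with $\epsilon\lesssim D^{-1/2}$. For typical contexts they give

$$f(u)=f(0)+\ell\,q_*\,bv/\sqrt D+O_4(\eta/\sqrt D). \tag{24}$$

Given the bounds on the parameters, this uses only (12) and (13). It therefore also holds for a fresh dataset with probability tending to one.

Finally, inserting (24) in $\frac d{dt}f(0)=a_0\,\mathbb E\rho(u)$ gives

$$\frac d{dt}f(0)=-\frac{a_0}4f(0)+\tilde O(1/D).$$

Hence $f(0)=\tilde O(1/D)$, and (9) follows from Markov's inequality. ∎

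### A.6 Proof of Theorem 2

Apply Theorem 1 with horizon $T+D$. Let $t_2$ be the end of the interval it covers. Put $\bar q=e^\beta/N_*$, and let $t_1$ be the earlier of $t_2$ and the first time at which $\bar q=D^{-1/8}$.

We have $\mathbb EB=(1+O(1/N))N/N_*$, $\mathbb EB^2\le2(\mathbb EB)^2$ and $\Pr(B>N/2)\le e^{-N}$. Since $|\beta|\lesssim1$, both $Q$ and $Q'$ equal $\bar q\,(1+O(D^{-1/8}))$ on $[0,t_1]$. Equations (6) and (8) then give

$$\beta=\beta_0+\tfrac12v_0^2\sinh^2\theta+\gamma m+o(1).$$

Separating variables, for $s\le t_1$,

$$\int_0^{\theta(s)}e^{-\frac12v_0^2\sinh^2w}\,dw=(1+o(1))\,c_0\,\frac{I(s)}{t_0}. \tag{25}$$

**Part 1.** By (25), $\theta$ is bounded on $[0,\min(t,t_1)]$. Formula (7) gives $0\le\dot m(s)\le Cs/(DK)$. On this interval,

$$e^{\gamma m(s)}\le1+\frac{CT}{DK}I(s)\lesssim1+\frac{N_*}{\sqrt K}.$$

Hence $\bar q\lesssim N_*^{-1/2}$, and in particular $t_1>t$.

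On a fresh sequence, $q\lesssim\bar q$ with probability $1-o(1)$. Flip the target's label in all its copies. This changes their tokens and scores by $\tilde O(D^{-1/2})$, so it changes the logit by $\tilde O(q/\sqrt D)=o(N_*^{-1/2})$. At most one of the two equally likely labels can then be predicted with the required margin. The accuracy is at most $1/2+o(1)$.

**Part 2.** We may assume that $\gamma m\ge-\log D$ on $[0,t]$. Indeed, $m(s)\asymp s^2/(DK)$ on the horizon, so the part of $I$ accumulated after $\gamma m$ reaches $-\log D$ is a vanishing fraction of the earlier part. We can discard it and replace $\delta$ by $\delta/2$.

The left side of (25) is less than $c_0$, so $t_1<t$. If $|v(t_1)|=(\log D)^{2/3}$, then $\beta(t_1)\gg\log D$, contradicting $\bar q\le D^{-1/8}$. Therefore $\bar q(t_1)=D^{-1/8}$.

Over the next $D$ units of time, $m$ changes by $o(1)$ and $\alpha$ does not decrease. Up to time $t_2$, it follows that $\beta$ is nondecreasing up to $o(1)$ and $\dot\theta\ge cD^{-5/8}$. Hence $t_2\le t_1+D$ and $|v(t_2)|=(\log D)^{2/3}$.

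We claim that $\bar q(t_2)\to\infty$. Otherwise, along a subsequence, $\bar q$ is bounded on all of $[0,t_2]$. The second moment bound gives $\mathbb E[B;\,B\le4\mathbb EB]\ge\frac12\mathbb EB$, and so $Q'\ge c\bar q\ge c'Q$. Then

$$\alpha(t_2)\ge\tfrac12c'\big(v(t_2)^2-v_0^2\big)\gg\log D.$$

By (8), this forces $\bar q(t_2)\to\infty$, a contradiction.

The ratio $B/\mathbb EB$ is bounded away from zero in probability, by $B\ge1$ and Chebyshev's inequality. Hence $q_*$ and $q$ tend to one in probability at time $t_2$. Since $bv\to\infty$, (9) gives $\ell f(u)\ge D^{-1/2}>N_*^{-1/2}$ on a fresh sequence with probability $1-o(1)$. ∎
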